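# Inventing Linear Catamorphisms and Difference Predicates: A Complete Algorithm for Structurally Recursive Programs of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Constrained Horn Clauses obtained from first-order, structurally recursive programs on Algebraic Data Types (ADTs), where stored integers may be compared but computed integers are never tested. Exact ADT removal relies on functional difference predicates, and these may exist only after new auxiliary functions have been invented. We give an algorithm that invents both, without templates. It succeeds exactly when the program has *finite rank*, that is, when some linear catamorphism supports a closed system of multilinear lemmas, and it returns the least such system. For rules of bounded size, it uses a number of arithmetic operations polynomial in the size and the rank of the program, however long the program itself runs. The system yields equisatisfiable ADT-free clauses with polynomial constraints, and it decides equational goals.

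In particular, suppose that some affine catamorphism of dimension $n$ turns an equational problem into clauses having a model made of linear equations. Then the algorithm proves the property, with a number of operations polynomial in $n$ and in the program size for rules of bounded size. For models made of linear inequalities, no sound procedure has this guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

A property of a functional program can be expressed as the satisfiability of a set of Constrained Horn Clauses (CHCs). Solvers handle such clauses much better over the integers than over ADTs. De Angelis, Fioravanti, Pettorossi and Proietti [5] therefore remove the ADTs before solving. Their *difference predicates* take the place of the lemmas of an inductive proof. If these predicates are functional (their Condition F1) and some syntactic conditions hold, the transformation preserves both satisfiability and unsatisfiability.

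Two difficulties remain. First, their algorithm may run forever, and they ask for classes of clauses on which a sound and complete removal terminates. Second, a difference predicate relates only quantities that the program already computes. When these do not determine one another, a new recursive function may be needed. Later work takes such functions, called *catamorphisms*, from the user [6], or searches through templates of growing dimension and coefficient range [13].

We show that in the linear case this search can be replaced by linear algebra. Our results concern the structurally recursive programs $P$ of Section 3, in which computed integers are never tested. We write $r$ for a bound on the size of a single rule, and we count an exact arithmetic operation as one step.

1. We define the *rank* $d$ of a program as the least dimension of a linear catamorphism that supports a closed system of functional, multilinear lemmas. Our algorithm succeeds if and only if $d$ is finite, and then it finds the least system in $(|P|d)^{O(r^2)}$ steps (Theorem 1). It is not given $d$. The bound does not depend on the running time of $P$, although the language includes Ackermann's function.
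2. Programs of finite rank thus have a terminating, sound and complete ADT removal, and their equational goals are decided within the same bound (Theorem 2).
3. The algorithm proves every equational goal that can be proved by an affine catamorphism together with a model made of linear equations. It takes $(|P|n)^{O(r^2)}$ steps, where $n$ is the dimension of that catamorphism, whatever its coefficients (Theorem 3).
4. With inequalities in place of equations, the corresponding task is NP-hard, already for non-recursive programs with $r=7$ (Theorem 4). Finiteness of the rank is undecidable (Proposition 1).

The algorithm builds on the learning of weighted tree automata [9, 15]. A learner needs values of the unknown function and a test of its conjectures. Here the values are too expensive to obtain by running the program, and equality of program functions is undecidable. We obtain both from the rules of the program, by learning its partial applications one argument at a time.

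Section 2 gives an example, and Section 3 fixes the language. Section 4 introduces lemma systems, Section 5 computes them, and Section 6 uses them to remove ADTs. Section 7 treats equations and inequalities. Section 8 works through some benchmark problems, and Section 9 discusses related work.

## 2 A Motivating Example

Take the program *Reverse* of [5], and replace the length of a list by its alternating sum.

```
append([],ys) = ys     append(x:xs,ys) = x : append(xs,ys)
snoc([],y)    = [y]    snoc(x:xs,y)    = x : snoc(xs,y)
reverse([])   = []     reverse(x:xs)   = snoc(reverse(xs),x)
alt([])       = 0      alt(x:xs)       = x - alt(xs)

g(xs) = alt(reverse(append(xs,xs))) + alt(append(xs,xs))
```

We want to prove that `g` is always zero. The difference predicate of [5] becomes

```
diff(X,N,N1) :- snoc(Rs,X,R1s), alt(R1s,N1), alt(Rs,N).
```

It is no longer functional: `Rs=[]` gives `diff(1,0,1)`, and `Rs=[0]` gives `diff(1,0,-1)`. Two functions are missing from the program.

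```
par([])  = 1     par(x:xs)  = -par(xs)
ralt([]) = 0     ralt(x:xs) = ralt(xs) + par(xs)*x
```

With them we can state functional lemmas such as

```
alt(snoc(xs,x))     = alt(xs) + par(xs)*x
alt(reverse(xs))    = ralt(xs)
par(reverse(xs))    = par(xs)
alt(append(xs,ys))  = alt(xs) + par(xs)*alt(ys)
ralt(append(xs,ys)) = ralt(ys) + par(ys)*ralt(xs)
```

These reduce the property to $(1+\mathit{par})(\mathit{alt}+\mathit{ralt})=0$, an identity of a decidable kind. Our algorithm finds the space spanned by $1$, *par*, *alt* and *ralt*, together with the lemmas, from the program alone.

## 3 Programs and Constrained Horn Clauses

There are finitely many ADT sorts, all inhabited, and two basic sorts, *Elem* and *Num*, both ranging over $\mathbb Z$. A *value* is an integer or a constructor applied to values. The *primitives* are addition on Num, multiplication of a Num by an integer constant, and the cast from Elem to Num, which we leave implicit. A *pattern* is built from constructors and variables.

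A *program* $P$ defines an ordered list of functions by rules
$$f(p_1,\dots,p_k)=t\quad\text{if }G.$$
The $p_i$ are patterns in which no variable is repeated. The expression $t$ is built from their variables, integers, constructors, primitives and function calls. The guard $G$ is a Boolean combination of comparisons $\le$ between Elem variables of the patterns and integer constants. We require the following.

- **(S1)** Exactly one rule applies to each tuple of values, and each rule applies to some tuple.
- **(S2)** Each call in $t$ is either a call of an earlier function or has the form $f(p_1,\dots,p_{i-1},q,t_{i+1},\dots,t_k)$, where $q$ is a proper subterm of $p_i$. We call $i$ its *decreasing position*.

Accumulators and nested recursive calls are allowed. Recursive calls decrease the sizes of the arguments lexicographically, so all functions are total.

Let $B\ge0$ bound the absolute values of the Elem constants. The size $|P|$ is the number of symbols plus $B$. The *rule size* $r\ge2$ bounds the arities of the constructors and the number of symbols on either side of a rule.

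The set $\mathit{Cls}(P)$ contains one clause for each rule. Every call becomes an atom with a fresh result variable, while guards and primitives become constraints. It also contains a goal
$$\mathit{false}\leftarrow\theta(N_1,\dots,N_m),\ g_1(\bar X,N_1),\dots,g_m(\bar X,N_m),$$
where $\theta$ is a constraint and the *goal functions* $g_i$ are functions of $P$ with result sort Num. The goal is *equational* if $m=1$ and $\theta$ is $N_1\ne0$. In that case, $\mathit{Cls}(P)$ is satisfiable if and only if $g_1$ is identically zero.

A *step* is an elementary operation, or an exact arithmetic operation or zero test on rationals. The numbers may have exponentially many digits, as already happens for equivalence of weighted tree automata [15, 18]. They can be stored as quotients of arithmetic circuits, and zeroness of a circuit is in coRP [10]. Hence polynomially many steps can be simulated in bounded-error randomized polynomial time.

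## 4 Lemma Systems

### 4.1 Observers and lemmas

An *observer* is a function from the values of one sort to $\mathbb Q$. An $i$-th *slice* of a rational-valued function $F(x_1,\dots,x_k)$ is an observer obtained by fixing all arguments except the $i$-th.

Every finite-dimensional space of observers has *base points*: finitely many values $z$, with a basis of observers $z^*$, such that $z^*(z)=1$ and $z^*$ vanishes at the other base points. Suppose that all $i$-th slices of $F$ lie in a finite-dimensional space $A_i$. Expanding one argument at a time gives
$$F(x_1,\dots,x_k)=\sum_{z_1,\dots,z_k}F(z_1,\dots,z_k)\,z_1^*(x_1)\cdots z_k^*(x_k),\tag{1}$$
where $z_i$ ranges over the base points of $A_i$.

Let $U$ assign a finite-dimensional space of observers to each sort, and let $\dim U$ be the sum of their dimensions. We call $F$ *$U$-multilinear* if it is a linear combination of products $u_1(x_1)\cdots u_k(x_k)$ with $u_i\in U$. By (1), this holds if and only if all slices of $F$ lie in $U$. In that case:

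- $F$ is determined by its *table*, the list of its values at tuples of base points;
- $F$ is a linear combination of products of its own slices, and its slices at base points span all its slices.

We call $U$ *closed* if it contains the constant $1$ on every sort and the identity $\mathrm{id}$ on both basic sorts, and $u\circ c$ is $U$-multilinear for every $u\in U$ and every constructor $c$. Throughout, compositions are assumed to be well sorted.

A *linear catamorphism* $\gamma$ maps the values of each sort to rational vectors, in such a way that $\gamma(c(v_1,\dots,v_m))$ is a multilinear function of $\gamma(v_1),\dots,\gamma(v_m)$. Its dimension is its total number of coordinates. Any basis of a closed $U$ forms a linear catamorphism $\alpha$.

Let $t'$ be an occurrence of a subexpression in the right-hand side of a rule. A *context* of $t'$ is obtained by replacing $t'$ by a hole, and each subexpression hanging off the path from the root to $t'$ by an arbitrary value. We view a context as a function of its hole.

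**Definition 1.** A *lemma system* for $P$ consists of a closed $U$ and, for each function $f$, a subspace $O_f\subseteq U$ of observers on its result sort, such that:

- **(L1)** $\mathrm{id}\in O_g$ for every goal function $g$;
- **(L2)** $o\circ f$ is $U$-multilinear for every $o\in O_f$;
- **(L3)** if $o\in O_f$ and $C$ is a context of a call of $f'$ in a rule for $f$, then $o\circ C\in O_{f'}$.

The *rank* of $P$ is the least value of $\dim U$ over all lemma systems, and is infinite if there is none.

Condition (L2) provides a lemma $o(f(\bar x))=L(\alpha(x_1),\dots,\alpha(x_k))$ with $L$ multilinear. Thus the difference predicate
$$\mathit{diff}(\bar W,Y)\leftarrow f(\bar X,Z),\ o(Z,Y),\ \alpha(X_1,W_1),\dots,\alpha(X_k,W_k)$$
is functional from $\bar W$ to $Y$. Condition (L3) says that the system contains the lemmas needed to rewrite each right-hand side, working from the root inwards.

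*Example 1 (Reverse).* In Section 2, let $U$ be spanned by $1$, *par*, *alt*, *ralt* on lists, and by $1$, $\mathrm{id}$ on the basic sorts. Taking each $O_f$ to be all of $U$ on its sort gives a lemma system. So the rank is at most 8. □

### 4.2 The least lemma system

Let the sets $T_f$ be the smallest ones that satisfy (L1) and (L3) in place of the $O_f$. Let $T$ be the smallest set of observers containing:

- the constants $1$, the two identities, and all the $T_f$;
- all slices of $o\circ f$, for $o\in T_f$;
- all slices of $u\circ c$, for $u\in T$ and $c$ a constructor.

We call the members of $T$ *tests*. They are integer-valued.

**Lemma 1.** The rank is the dimension of the span of $T$. If it is finite, the spans of $T$ and of the $T_f$ form a lemma system contained in every other one.

*Proof.* By induction on the definitions, every lemma system satisfies $T_f\subseteq O_f$ and $T\subseteq U$. Conversely, if the spans are finite-dimensional, they satisfy (L1) and (L3) by linearity, and closure and (L2) follow from (1). □

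An observer on Num is *simple* if it is affine. An observer on Elem is *simple* if it is affine on each of the rays $x>B$ and $x<-B$. These are determined by their values on $\{0,1\}$ and on $[-B-2,B+2]$, respectively.

**Lemma 2.** If the rank is finite, every test on a basic sort is simple.

*Proof.* A test other than $1$ has the form $x\mapsto E[x]$, where $E$ is an expression of sort Num consisting of a path to a hole, with values hanging off the path. Changing those values gives another test.

Integers of sort Num never affect the choice of a rule, so tests on Num are affine.

Now let the hole have sort Elem, and vary $x$ and the Elem integers in $E$. As long as their order relations with one another and with the constants of $P$ are unchanged, the evaluation uses the same rules, and its result is an affine function of them. In particular, every test is affine for large $x$. By finite dimension, there is one $K$ such that all tests are affine on $[K,\infty)$.

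Let $x>B$ and $\Delta=E[x]-2E[x+1]+E[x+2]$. Add the same $\tau\ge0$ to $x$ and to every Elem integer of $E$ that exceeds $B$. This preserves the order relations in each of the three evaluations, so $\Delta$ becomes an affine function of $\tau$. It vanishes for large $\tau$, and hence for $\tau=0$. The other ray is symmetric. □

### 4.3 Computing with linear catamorphisms

A linear catamorphism is *explicit* if its multilinear maps are given and its coordinates on the basic sorts are given simple observers. Part (a) of the next lemma is the usual saturation argument for weighted tree automata [18].

**Lemma 3.** Let $\gamma$ be explicit of dimension $n$, with $1$ as a coordinate on every sort. In $(|P|n)^{O(r^2)}$ steps one can compute a set $S$ of values with the following properties.

(a) Every $\gamma(v)^{\otimes r}$ is a linear combination of vectors $\gamma(s)^{\otimes r}$, with $s\in S$ of the same sort as $v$. The values in $S$ have $(|P|n)^{O(r)}$ distinct subterms, and their integers have absolute value at most $B+r+1$.

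(b) Let $Q$ be a polynomial of degree at most $r$ in $\gamma(y_1),\dots,\gamma(y_m)$, with $m\le r$. Let $G$ be a guard with constants in $[-B',B']$, where $B'\ge B$. If $G\wedge Q\ne0$ has a solution, then it has one in which the Elem variables have absolute value at most $B'+r(r+1)$ and the other variables lie in $S$.

*Proof.* (a) For the basic sorts, take $[-B-r-1,B+r+1]$. This suffices because the entries of $\gamma^{\otimes r}$ are polynomials of degree at most $r$ on each ray. Then repeatedly add a value $c(\bar s)$, with $\bar s$ in $S$, whose vector is independent of those already present for its sort. There are at most $n^r$ additions per sort. Since $\gamma(c(\bar v))^{\otimes r}$ is multilinear in the $\gamma(v_i)^{\otimes r}$, the claim follows by induction on $v$.

(b) Start from a solution. Let $a_1<\dots<a_p$ be the values above $B'$ taken by its Elem variables. Let $a_i$ range over the $i$-th block of $r+1$ consecutive integers after $B'$, and do the same below $-B'$. The guard holds on the resulting grid. As a function of these values, $Q$ is a nonzero polynomial of degree at most $r$, so it is nonzero somewhere on the grid. By (a), the other variables can now be moved into $S$ one at a time, keeping $Q\ne0$. □

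In particular, linear dependences among the coordinates of $\gamma$ can be tested on $S$, and base points can be chosen in $S$. We always store values with shared subterms.

## 5 An Algorithm for Inventing Lemmas

### 5.1 Algorithm $\mathcal L$

The algorithm maintains a closed $U$, with an explicit basis $\alpha$ made of tests, and spaces $O_f\subseteq U$ with bases in $T_f$.

Let $f$ have arity $k$, and let $\bar v$ be a tuple of $j\le k$ values. The procedure $\mathit{Table}(f,\bar v)$ tries to establish that $\bar z\mapsto o(f(\bar v,\bar z))$ is $U$-multilinear for all $o\in O_f$, and to return the tables of these functions. It may instead enlarge one of the spaces and *restart* the algorithm.

> **Algorithm $\mathcal L$**
>
> 1. Let $U$ be spanned by the constants $1$ and the two identities. Let $O_g$ be spanned by $\mathrm{id}$ for the goal functions, and let $O_f=0$ otherwise.
> 2. For each function $f$, in program order, invoke $\mathit{Table}(f,())$. Store the results of all invocations and reuse them. On a restart, abandon all invocations, discard their results, and begin Step 2 again.
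> 3. Return $U$, the spaces $O_f$, and the tables.

**Theorem 1 (Lemma Invention).** Let $P$ be a program as in Section 3, with rule size $r$ and rank $d$. Algorithm $\mathcal L$ returns if and only if $d$ is finite. In that case it returns the least lemma system after $(|P|d)^{O(r^2)}$ steps.

We first describe the procedures and then prove the theorem.

### 5.2 Procedure *Table*

Consider the rules for $f$ whose first $j$ patterns match $\bar v$, and instantiate them by that match. They are evaluated symbolically by the procedure *Expand* of Section 5.3.

If $j=k$, take the right-hand side $t$ of the rule that applies, and return the numbers $\mathit{Expand}(o,t)$, for $o$ in the basis of $O_f$.

If $j<k$, the procedure maintains an explicit linear catamorphism $h$, initially of dimension zero. Each coordinate $h_l$ comes with a value $b_l$ of the same sort. These data express the conjecture
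$$o(f(\bar v,w,\bar z))=\sum_l h_l(w)\,o(f(\bar v,b_l,\bar z))\qquad\text{for all }o\in O_f,\ w,\ \bar z.\tag{$\star$}$$
The *targets* of the invocation are the tests $w\mapsto o(f(\bar v,w,\bar z))$, with $o$ in the basis of $O_f$ and $\bar z$ a tuple of base points of $U$. The following steps are repeated.

- **(Check)** For each rule and each $o$ in the basis of $O_f$, compute
$$Q=\mathit{Expand}(o,\text{left-hand side})-\mathit{Expand}(o,\text{right-hand side}).$$
Using Lemma 3 with $\gamma=(\alpha,h)$, look for an assignment $\sigma$ that satisfies the guard and $Q\neq0$.
- **(Counterexample)** If there is one, invoke $\mathit{Table}(f,(\bar v,\sigma q))$ for each pattern $q$ used in case (E3) below while computing $Q$. Among these values $w=\sigma q$, find one and a target $e$ with $e(w)\ne\sum_l h_l(w)e(b_l)$. Call $\mathit{Refine}(e,w)$.
- **(Accept)** If there is none, represent each target $e$ as $\sum_l e(b_l)h_l$. If all targets lie in $U$, return their values at the base points. Otherwise add them to $U$, close $U$ under the slices of the functions $u\circ c$, and restart.

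The closure in (Accept) takes place inside the span of $\gamma$. By Lemma 3(a), it suffices to add independent slices taken at values in $S$. By (1), we obtain an explicit basis for the new $U$.

### 5.3 Procedure *Expand*

For $u\in U$, the procedure $\mathit{Expand}(u,t)$ expresses $u(t)$ as a polynomial in the vectors $\gamma(y)$, where $y$ ranges over the variables of $t$.

If $t$ is a call of $f'$ and $u\notin O_{f'}$, it adds $u$ to $O_{f'}$ and restarts. Otherwise there are three cases.

- **(E1)** If $t$ is a variable or a value, return $u(t)$, which is a linear form or a number.
- **(E2)** Suppose that $t=\varphi(t_1,\dots,t_m)$, where $\varphi$ is a constructor, a primitive or an earlier function. The table of $u\circ\varphi$ is known. Write $u\circ\varphi$ as a linear combination of products $u_1(x_1)\cdots u_m(x_m)$, where $u_i$ ranges over a basis chosen among its $i$-th slices. Return the same combination of the products $\prod_i\mathit{Expand}(u_i,t_i)$.

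  A recursive call with decreasing position $i\le j$ begins with a tuple $\bar w$ of $i$ values. Treat it in the same way, with $\varphi=f(\bar w,\cdot)$, after invoking $\mathit{Table}(f,\bar w)$.
- **(E3)** The left-hand side and the remaining recursive calls have the form $f(\bar v,q,\bar t)$, with $q$ a pattern. Return
$$\sum_l h_l(q)\cdot\mathit{Expand}(u,f(\bar v,b_l,\bar t)).$$
Here $h_l(q)$ is expanded by the equations of $h$, and the calls are treated as in (E2), with $\bar w=(\bar v,b_l)$.

The degree of the result is at most the number of variable occurrences in $t$, and hence at most $r$.

Because (E2) uses slices, every observer that reaches a subexpression of a right-hand side has the form $o\circ C$, where $C$ is a context of that subexpression. Hence *every observer added to $O_{f'}$ belongs to $T_{f'}$, even when $(\star)$ is false*. A wrong conjecture never causes the algorithm to ask for an unnecessary lemma.

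### 5.4 Procedure *Refine*

An *experiment* is an observer $e\circ C$, where $e$ is a target and $C$ is a term with one hole, built from constructors and integers. Experiments are tests. Such an experiment is evaluated at a value $a$ by invoking $\mathit{Table}(f,(\bar v,C[a]))$.

For each sort we keep values $b_1,\dots,b_n$ and experiments $e_1,\dots,e_n$ such that the matrix $(e_i(b_l))$ is invertible. Define the vector $\eta(a)$ by
$$e_i(a)=\sum_l\eta_l(a)\,e_i(b_l)\qquad(i=1,\dots,n).$$
On a basic sort, $h$ is the simple function that interpolates $\eta$ at the points listed before Lemma 2. If the rank is finite, that lemma gives $h=\eta$ on the basic sorts. For constructors we set
$$h(c(a_1,\dots,a_m))=\sum_{l_1,\dots,l_m}h_{l_1}(a_1)\cdots h_{l_m}(a_m)\;\eta(c(b_{l_1},\dots,b_{l_m})).\tag{2}$$
The *defect* of an experiment $e$ at $a$ is $\delta(e,a)=e(a)-\sum_l h_l(a)e(b_l)$.

**Lemma 4.** Suppose that the rank is finite. Given $\delta(e,a)\ne0$, one can find an experiment and a value that extend one of the matrices to a larger invertible matrix.

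*Proof.* By the Schur complement formula, it suffices to find $e'$ and $a'$ with
$$e'(a')\ne\sum_l\eta_l(a')\,e'(b_l).\tag{3}$$
If $a$ is an integer, then $h(a)=\eta(a)$, so $e$ and $a$ satisfy (3).

Let $a=c(a_1,\dots,a_m)$. Consider the experiments
$$e'=e\circ c(b_{l_1},\dots,b_{l_{i-1}},\square,a_{i+1},\dots,a_m).$$
If one of them has $\delta(e',a_i)\ne0$, continue with $e'$ and the smaller value $a_i$. Otherwise we can replace $a_1,\dots,a_m$ in turn, and obtain
$$e(a)=\sum_{l_1,\dots,l_m}h_{l_1}(a_1)\cdots h_{l_m}(a_m)\,e(c(b_{l_1},\dots,b_{l_m})).$$
By (2), $\delta(e,a)$ is then a linear combination of the numbers $e(a')-\sum_l\eta_l(a')e(b_l)$, where $a'=c(b_{l_1},\dots,b_{l_m})$. One of them is nonzero, which gives (3). □

*Refine* performs this search, appends the pair it finds, and recomputes $h$. If the rank is infinite, the extension may fail, and then the algorithm gives no answer.

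*Example 2 (Reverse, Continued).* Suppose that $\mathit{alt}\in O_{\mathit{snoc}}$, that $U$ is spanned by $1$ and *alt* on lists, and that the base points of Elem are 0 and 1. One target of $\mathit{Table}(\mathit{snoc},())$ is $w\mapsto\mathit{alt}(\mathit{snoc}(w,1))$, which equals $\mathit{alt}+\mathit{par}$. When (Accept) is reached, this target is added to $U$. In this way *par* is invented. □

### 5.5 Soundness of Algorithm $\mathcal L$

**Lemma 5.** Whatever the rank, the following hold in every run.

(i) Step (Counterexample) finds the required $e$ and $w$, unless an invocation it makes does not return.

(ii) When (Accept) is reached, $(\star)$ is true.

(iii) Every returned table is correct, and the basis of $U$ consists of tests.

*Proof.* We argue by induction along the run, so the tables returned earlier are correct. Induction on $t$ then shows:

> (†) At an assignment $\sigma$, $\mathit{Expand}(u,t)$ equals $u$ applied to the value of $\sigma t$, provided that $(\star)$ holds at the argument values of the calls in $t$ handled by (E3).

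If $j=k$, case (E3) is not used, so the returned numbers are correct. Let $j<k$.

(i) Suppose that $(\star)$ held for each $w=\sigma q$ and all $o$ and $\bar z$. Both sides of the rule have the same value at $\sigma$, so (†) would give $Q=0$. Hence $(\star)$ fails at one such $w$. The tables for $w$ and for the $b_l$ show that both sides of $(\star)$ are $U$-multilinear in $\bar z$. They therefore differ at a tuple of base points, which gives the target.

(ii) We use lexicographic induction on the sizes of $(w,\bar z)$. Take the rule that applies to $(\bar v,w,\bar z)$, with its assignment $\sigma$. The expansion of its left-hand side evaluates to the right-hand side of $(\star)$. The recursive calls handled by (E3) have smaller arguments. So, by (†), the expansion of its right-hand side evaluates to $o(f(\bar v,w,\bar z))$. The two agree because (Check) found no solution.

(iii) By (ii), the targets are represented correctly, so only tests are added to $U$. Also, by $(\star)$, all slices of $o\circ f(\bar v,\cdot)$ in the arguments $\bar z$ lie in $U$. By (1), its slices in the argument $w$ are then linear combinations of targets. If the targets lie in $U$, the function is $U$-multilinear and has the returned table. □

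**Lemma 6.** If Algorithm $\mathcal L$ returns, its result is the least lemma system.

*Proof.* Closure and (L1) hold by construction, and (L2) holds by Lemma 5.

For (L3), consider the last expansions of the rules of $f$ made by $\mathit{Table}(f,())$. We claim that if a subexpression $t'$ of a right-hand side contains a call, then every $o\circ C$, with $o\in O_f$ and $C$ a context of $t'$, is in the span of the observers that reached $t'$.

This is clear at the root. It passes through (E2), since the $u_i$ span all $i$-th slices. It passes through (E3), since the pattern $q$ contains no call and, by $(\star)$, the slices of $u\circ f$ in the other arguments are spanned by those of the functions $u\circ f(b_l,\cdot)$.

No restart occurred, so the observers that reached a call of $f'$ lie in $O_{f'}$. This proves (L3). All bases lie in $T$ or in the respective $T_f$, so the system is the least one by Lemma 1. □

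### 5.6 Termination of Algorithm $\mathcal L$

*Proof of Theorem 1.* By Lemma 6, it remains to bound the number of steps when $d$ is finite. Below, "few" means $(|P|d)^{O(r)}$.

*Restarts and refinements.* Each restart enlarges $U$ or some $O_f$ inside the span of $T$. So there are at most $(|P|+1)d$ restarts. The experiments kept by an invocation are linearly independent tests. By Lemmas 4 and 5(i), each invocation therefore makes at most $d$ refinements, and $\gamma$ has dimension at most $2d$.

*Integers.* By Lemma 3 and induction along the run, the integers in an invoked tuple of length $j$ have absolute value at most $B+jr(r+1)$. Thus (Check) tries $(|P|d)^{O(r^2)}$ assignments.

*Queries.* Say that $\mathit{Table}(f,\bar v)$ *queries* $w$ if it invokes $\mathit{Table}(f,(\bar v,w))$. The queried values are built from the following pieces.

- Each $b_l$ is an integer or a constructor applied to earlier ones. Together they have at most $d$ distinct subterms.
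- A value $\sigma q$ is a pattern filled with integers and members of $S$, so it has few distinct subterms.
- The term $C$ of an experiment follows one path in some $\sigma q$. The values hanging off it are subterms of $\sigma q$ or values $b_l$.

Experiments are evaluated only at subterms of $\sigma q$, at the $b_l$, at constructors applied to the $b_l$, and at interpolation points. The search of Lemma 4 follows a single path. Hence an invocation queries few values, and each has few distinct subterms. These bounds do not depend on the size of $\bar v$.

*Invocations.* Associate with $\bar v$ the tuple of the sizes of its components, padded to length $k$ with $\infty$. This tuple decreases lexicographically from an invocation to each invocation it makes, so there are no cycles.

Between two restarts, the invoked tuples have the following property: if $(\bar v,w)$ has been invoked, then $\bar v$ has been invoked and $w$ is a subterm of a value that it queried. This is immediate for queries. Any other invocation replaces some $(v_1,\dots,v_j)$ by $(v_1,\dots,v_{i-1},w)$, where $w$ is a subterm of $v_i$, and so it preserves the property.

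The invoked tuples for $f$ thus form a tree of depth at most $r$ in which each node has few children. There are $(|P|d)^{O(r^2)}$ of them, and each is processed once.

Finally, an expansion takes few steps, apart from the invocations it makes. The remaining work of an invocation is linear algebra and the searches of Lemmas 3 and 4, which take $(|P|d)^{O(r^2)}$ steps. Multiplying the bounds proves the theorem. □

No computable function of $|P|$ bounds the finite ranks. Otherwise Theorem 1 would contradict the following result.

**Proposition 1.** It is undecidable whether a program has finite rank.

*Proof.* By Kari's theorem [11], it is undecidable whether a one-dimensional cellular automaton is *nilpotent*, that is, whether some iterate maps every configuration to the quiescent one. After composing with a shift, we may assume that its local rule $\rho$ reads a cell and the next $m-1\ge1$ cells. Represent states by constant constructors, and define
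$$\mathit{step}(a_1:\dots:a_m:w)=\rho(a_1,\dots,a_m):\mathit{step}(a_2:\dots:a_m:w),$$
with result $[\,]$ on shorter lists. On Peano numerals, let $\mathit{iter}(0,w)=w$ and $\mathit{iter}(s(n),w)=\mathit{step}(\mathit{iter}(n,w))$. The goal function is $\mathit{live}(\mathit{iter}(n,w))$, where *live* is 1 on lists that begin with a non-quiescent state and 0 otherwise.

Both $T_{\mathit{iter}}$ and $T_{\mathit{step}}$ consist of the observers $\mathit{live}\circ\mathit{step}^i$. If the automaton is not nilpotent, none of them is zero, and the $i$-th vanishes on all lists of length at most $i$. They then span an infinite-dimensional space. If it is nilpotent, almost all of them are zero. All tests on ADT sorts then depend only on a prefix of bounded length, and the rank is finite. □

## 6 A Method for Checking Satisfiability

**Theorem 2 (Exact ADT Removal).** Let $P$ be a program as in Section 3, of finite rank $d$. In $(|P|d)^{O(r^2)}$ steps one can construct CHCs over the integers, with polynomial constraints, that are satisfiable if and only if $\mathit{Cls}(P)$ is. If the goal is equational, the same bound suffices to decide it and to produce a counterexample when it fails.

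*Proof.* Run Algorithm $\mathcal L$. The coordinates of $\alpha$ are tests, so they are integer-valued. Let $L_c$ and $L_{g_i}$ be the multilinear maps that express $\alpha\circ c$ and $g_i$ in terms of $\alpha$. After clearing denominators, output
$$\begin{aligned}
\mathit{range}_s(Y)&\leftarrow Y=\alpha(X)&&\text{for each basic sort }s,\\
\mathit{range}_s(Y)&\leftarrow Y=L_c(\bar Y),\ \mathit{range}(\bar Y)&&\text{for each constructor }c\text{ of sort }s,\\
\mathit{false}&\leftarrow\theta(\bar N),\ \textstyle\bigwedge_i N_i=L_{g_i}(\bar Y),\ \mathit{range}(\bar Y),
\end{aligned}$$
where $\mathit{range}(\bar Y)$ stands for one range atom per argument. The first constraint is expressible in linear arithmetic because $\alpha$ is simple on basic sorts. In the least model of the definite clauses, $\mathit{range}_s$ is exactly the image of $\alpha$ on the sort $s$. So the new goal fails if and only if the original one does.

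An equational goal holds if and only if the table of $g_1$ is zero. A nonzero entry gives a tuple of base points that is a counterexample. □

## 7 Completeness for Proofs by Catamorphisms

We now compare the algorithm with proofs that guess a catamorphism and then solve the resulting integer clauses, as in [13].

An *affine catamorphism* $\kappa$ maps values to integer vectors. It is the identity on the basic sorts, and $\kappa(c(\bar v))$ is an affine function, with integer coefficients, of the concatenation of the $\kappa(v_i)$.

The set $\mathit{Cls}^\kappa(P)$ is obtained from $\mathit{Cls}(P)$ by replacing each ADT variable by a tuple of integer variables and each constructor by its affine map. A range atom is added for each replaced variable, and the range predicates are defined as in Section 6. Every model of $\mathit{Cls}^\kappa(P)$ contains the $\kappa$-images of all true atoms, so its existence proves the goal.

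### 7.1 Linear equations

**Theorem 3 (Completeness).** Let $P$ be a program as in Section 3, with an equational goal. Suppose that, for some affine catamorphism $\kappa$ of dimension $n$, the set $\mathit{Cls}^\kappa(P)$ has a model that interprets every predicate by a conjunction of linear equations. Then the rank of $P$ is at most $n+|P|$. Hence, given only $P$ and its goal, the method of Section 6 proves satisfiability in $(|P|n)^{O(r^2)}$ steps.

The model is not assumed to be functional.

*Proof.* Let $U$ consist of the affine functions of $\kappa$. It is closed, and $\dim U\le n+|P|$.

Write each equation of the model for $f$ as $o(y)=u_1(x_1)+\dots+u_k(x_k)$, with $o$ and the $u_i$ affine. Let $O_f$ be spanned by $1$ and these observers $o$. The equations hold on true atoms. So, for $o\in O_f$, the function $o\circ f$ is *additive*: it is a constant plus a sum of members of $U$, one for each argument. This gives (L2). The composition of any member of $U$ with a constructor or a primitive is additive as well.

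Some equation for the goal function must involve its result, since otherwise the model would violate the goal. This gives (L1).

We prove (L3) by induction on the depth of a call $t'$ of $f'$ in a rule for $f$. Fix $o\in O_f$ and follow the path from the root to $t'$. By the induction hypothesis, the observers met at calls above $t'$ lie in the spaces of those calls. So each step of the path takes a slice of an additive function. It follows that there is one $u\in U$ such that, for every context $C$ of $t'$, the observer $o\circ C$ is $u$ plus a constant. We must show that $u\in O_{f'}$.

Suppose not. Using base points of $O_{f'}+\mathbb Qu$, we find values $a_1,\dots,a_m$ and integers $\lambda_1,\dots,\lambda_m$ with
$$\sum_i\lambda_i\,o'(a_i)=0\ \text{ for all }o'\in O_{f'},\qquad\sum_i\lambda_i\,u(a_i)\ne0.\tag{4}$$
Taking $o'=1$ gives $\sum_i\lambda_i=0$.

Choose an assignment satisfying the guard of the rule, and let $a_0$ be the value of $t'$ under it. For a subexpression $p$ on the path, let $p_i$ be its value when $t'$ is replaced by $a_i$. In the corresponding clause of $\mathit{Cls}^\kappa(P)$, assign to each such $p$ the vector
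$$\kappa(p_0)+\sum_{i\ge1}\lambda_i\,\kappa(p_i).$$
Assign to the pattern variables and to all other subexpressions the images of their actual values.

The body of the clause holds in the model:

- The guard and the atoms off the path are unchanged.
- The atom for $t'$ holds, because by (4) no left-hand side of its equations has changed.
- Each range atom, and each atom or constraint above $t'$, is evaluated at an affine combination of points where it holds. It is defined by linear equations, so it still holds.

Thus the head holds, with unchanged inputs. Its equations give $\sum_i\lambda_i\,o(C_0[a_i])=0$, where $C_0$ is the context of $t'$ formed by the actual values. Since $o\circ C_0$ is $u$ plus a constant, this contradicts (4). □

### 7.2 Linear inequalities

**Theorem 4 (Hardness).** From a CNF formula $\phi$ in $n$ variables, one can construct in polynomial time a non-recursive program $P_\phi$, with rule size 7 and an equational goal, such that:

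- if $\phi$ is unsatisfiable, so is $\mathit{Cls}(P_\phi)$;
- if $\phi$ is satisfiable, then for some affine $\kappa$ of dimension $n+4$, the set $\mathit{Cls}^\kappa(P_\phi)$ has a model of polynomial size made of conjunctions of linear inequalities.

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no sound procedure achieves the bound of Theorem 3 for such models.

*Proof.* We use an ADT of binary words, with a constant *nil* and unary constructors $\mathsf 0$ and $\mathsf 1$, and an ADT of Booleans. Define *and* and *or* by their truth tables.

The function $\mathit{lit}_{i,b}$ tests whether the $i$-th letter of a word is $b$. It is false on *nil*, it inspects the first letter if $i=1$, and otherwise it calls $\mathit{lit}_{i-1,b}$ on the tail. For each subformula $\psi$, a function $\mathit{ev}_\psi$ evaluates $\psi$ by one call of *lit*, or by combining its two immediate subformulas. Let
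$$s_0(w)=\mathit{ev}_\phi(w),\qquad s_{i+1}(w)=\mathit{or}(s_i(\mathsf 0w),s_i(\mathsf 1w)),\qquad g()=\mathit{bad}(s_n(\mathit{nil})),$$
where *bad* maps true to 0 and false to 1. Then $g()=0$ if and only if $\phi$ is satisfiable.

Let $a=a_1\cdots a_n$ satisfy $\phi$. Let $\kappa$ map the Booleans to 0 and 1, and a word $w$ to $(k_0,\dots,k_n)$, where $k_m$ is 1 if $w=a_{m+1}\cdots a_n$ and 0 otherwise. This catamorphism is affine: $k_m(bw)$ is $k_{m+1}(w)$ if $m<n$ and $b=a_{m+1}$, and it is 0 otherwise.

Writing $y$ for the result, interpret the predicates as follows.

| Predicate | Interpretation |
|---|---|
| ranges of words and Booleans | all coordinates lie in $[0,1]$ |
| *and* | $y\ge x_1+x_2-1$ |
| *or* | $y\ge x_1,\ y\ge x_2$ |
| $\mathit{lit}_{i,b}$ | $y\ge k_m$ for all $m\le n-i$ with $a_{m+i}=b$ |
| $\mathit{ev}_\psi$ | $y\ge k_0$ if $a$ satisfies $\psi$; otherwise *true* |
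| $s_i$ | $y\ge k_i$ |
| *bad* | $y=1-x_1$ |
| $g$ | $y=0$ |

The clauses for *lit* hold by the equations for $k_m$ and the range bounds. For a satisfied conjunction, the inequality for *and* handles $k_0=1$, and the range bound handles $k_0=0$. The clause for $s_{i+1}$ holds because $k_i(a_{i+1}w)=k_{i+1}(w)$. The clause for $g$ holds because $k_n(\mathit{nil})=1$. The others are immediate.

A procedure with the stated bound, stopped after polynomially many steps, would therefore decide whether $\phi$ is satisfiable. □

## 8 Worked Examples

The algorithm has not been implemented. By Theorem 2, however, exhibiting a lemma system shows that it succeeds. We do this for some problems from Tables 5 and 6 of [5], with the usual definitions of the list functions. If a goal repeats a variable, we enlarge $U$ by products of at most $r$ of its members, which keeps it closed.

**Lengths and counts.** The span of $1$ and *len* works for *append*, *snoc*, and both naive and accumulating reversal. This covers CLAM goals 4 and 6, and amortize-queue goal 3. Counting the occurrences of 0 in place of the length, with $[x=0]$ added on Elem, gives IsaPlanner goal 52 for the element 0. The general case follows by translating all elements.

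**Insertion sort.** Let *desc* count the adjacent pairs $(a,b)$ with $a>0\ge b$. Sorting commutes with translations, so sortedness of all outputs is equivalent to the equational goal $\mathit{desc}(\mathit{sort}(xs))=0$. This reformulation is made by hand.

Let *low* indicate that the first element exists and is at most 0, and let *some* indicate that some element is at most 0. Then
$$\begin{aligned}
\mathit{desc}(\mathit{insert}(x,xs))&=\mathit{desc}(xs),&\mathit{low}(\mathit{insert}(x,xs))&=[x\le0]+[x>0]\,\mathit{low}(xs),\\
\mathit{desc}(\mathit{sort}(xs))&=0,&\mathit{low}(\mathit{sort}(xs))&=\mathit{some}(xs).
\end{aligned}$$
Take $O_{\mathit{insert}}=O_{\mathit{sort}}=\mathrm{span}\{1,\mathit{desc},\mathit{low}\}$, and add *some* and $[x\le0]$ to $U$. This gives a lemma system.

**Equality of lists.** Theorem 1 and the decision of equational goals hold, with the same proofs, if Num is $\mathbb Z[\beta]$ and the scalars are $\mathbb Q(\beta)$. Let $\mathit{hash}([\,])=0$ and $\mathit{hash}(x:xs)=x+\beta\,\mathit{hash}(xs)$. Two lists are equal if and only if their lengths and hashes are equal. The span of $1$, *len*, $\beta^{\mathit{len}}$, *hash* and $\mathit{hash}\circ\mathit{reverse}$ works for *append*, *snoc* and *reverse*. This covers CLAM goal 18.

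Goal 18 and amortize-queue goal 3 are reported in [5] as unsolved by the tool AdtRem.

## 9 Related Work and Conclusions

Difference predicates, their functionality condition, and the question of terminating classes come from [5]. Our output is justified directly, rather than derived by the rules of that paper. Catamorphic abstractions [6] guarantee termination once the catamorphisms are supplied.

The closest work on inventing catamorphisms is Catalia, by Katsura, Kobayashi, Sakayori and Sato [13], from which we take the abstraction used in Section 7. Catalia accepts arbitrary CHCs and more general models, and it searches through templates. For our programs, equational goals and models made of equations, Theorem 3 removes that search. Theorem 4 shows that it cannot in general be made polynomial for inequalities. Affine relations among *given* quantities are computed by the analyses of Karr [12] and of Müller-Olm and Seidl [16]. Here the quantities are unknown as well.

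Other approaches use finite model finding [14], enumerate lemmas with a relative completeness guarantee [17], or reduce lemma discovery to program synthesis [20]. Decidable classes of inductive problems have been defined by restricting the form of the recursion [8, 19]. We know of no earlier method for inventing auxiliary functions in programs with nested recursion that is complete for a class of proofs and polynomial in the dimension of the smallest one.

Several ingredients are classical. Linear catamorphisms are the linear representations of Berstel and Reutenauer [2], and Lemma 1 is a version of the Hankel rank theorem [3]. Pulling observers back through a function corresponds to backward application of a tree transducer [7]. *Refine* adapts the learning of multiplicity automata [1, 9], with shared subterms as in Marušić and Worrell [15]. Replacing equivalence queries by an inductiveness check appears in regular model checking, in the work of Vardhan and of Chen, Hong, Lin and Rümmer [4]. There the membership queries are answered by a separate model checker. What is new here is the nested learning of partial applications, which answers those queries within the polynomial bound, and its use to compute the least lemma system.

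The results have definite limits. They do not cover mutual or non-structural recursion, or tests on computed integers. Some common problems have infinite rank: for instance, the length of a *zip* has the linearly independent slices $\min(n,\mathit{len})$, for $n\ge1$. Whether a canonical algorithm exists for such piecewise linear lemmas remains open.

## References

1. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47, 2000.
2. J. Berstel, C. Reutenauer. Recognizable formal power series on trees. *Theoret. Comput. Sci.* 18, 1982.
3. S. Bozapalidis, O. Louscou-Bozapalidou. The rank of a formal tree power series. *Theoret. Comput. Sci.* 27, 1983.
4. Y.-F. Chen, C.-D. Hong, A. W. Lin, P. Rümmer. Learning to prove safety over parameterised concurrent systems. FMCAD 2017. arXiv:1709.07139.
5. E. De Angelis, F. Fioravanti, A. Pettorossi, M. Proietti. Satisfiability of constrained Horn clauses on algebraic data types: A transformation-based approach. arXiv:2111.11819, 2021.
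6. E. De Angelis, F. Fioravanti, A. Pettorossi, M. Proietti. Catamorphic abstractions for constrained Horn clause satisfiability. arXiv:2408.06988, 2024.
7. Z. Fülöp, A. Maletti, H. Vogler. Weighted extended tree transducers. *Fundam. Inform.* 111, 2011.
8. J. Giesl, D. Kapur. Decidable classes of inductive theorems. IJCAR 2001.
9. A. Habrard, J. Oncina. Learning multiplicity tree automata. ICGI 2006.
10. O. H. Ibarra, S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. *J. ACM* 30, 1983.
11. J. Kari. The nilpotency problem of one-dimensional cellular automata. *SIAM J. Comput.* 21, 1992.
12. M. Karr. Affine relationships among variables of a program. *Acta Inform.* 6, 1976.
13. H. Katsura, N. Kobayashi, K. Sakayori, R. Sato. Automated catamorphism synthesis for solving constrained Horn clauses over algebraic data types. arXiv:2507.20726, 2025.
14. Y. Kostyukov, D. Mordvinov, G. Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. PLDI 2021.
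15. I. Marušić, J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. arXiv:1405.0514, 2014.
16. M. Müller-Olm, H. Seidl. Precise interprocedural analysis through linear algebra. POPL 2004.
17. A. Murali, L. Peña, E. Blanchard, C. Löding, P. Madhusudan. Model-guided synthesis of inductive lemmas for FOL with least fixpoints. OOPSLA 2022.
18. H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19, 1990.
19. H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. *J. ACM* 65, 2018.
20. Y. Sun, R. Ji, J. Fang, X. Jiang, M. Chen, Y. Xiong. Proving functional program equivalence via directed lemma synthesis. arXiv:2405.11535, 2024.
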